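# What a Self-Iterating Learner Computes When It Never Settles: Leak, Staircase, and Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

The lifted inner loop for sign-lost regression (hard inversion, leaky multipliers, least squares) has been analyzed through its fixed points. On a noisy base with a long context it has none, whatever the leak. We determine what it computes instead. Each multiplier switches its example between the two branches, at a frequency given by a devil's staircase. When the memory is updated slowly, on any full-rank context, it ends near a single critical point of an explicit loss: the amplitude loss, dithered by a random variable on a Cantor set of dimension zero. Under Gaussian keys we compute the bias of this loss exactly. The dither acts against the known inflation of hard inversion, and one leak cancels it. At penalty $\rho=1$ that leak lies between $1/3$ and $1/2$ for every base noise ratio $0<\nu\le1/2$. With it, and from a start of constant accuracy, hard inversion estimates the task at the rate $\sqrt{d/n}$, although the loop does not converge. The same staircase gives the leading small-noise bias in the norm of the undamped loop. At $\rho=1$ without leak, that loop shrinks the memory by more than fixed-point analysis says it inflates it.

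## 1 Introduction

A self-iterating model runs a solver on its context and answers from the solver's state. For labels that have lost their sign, Anonymous (2026) proposes a lifted solver in the ADMM and Douglas–Rachford family, and derives design requirements from its fixed points. Two of them matter here. Hard inversion inflates the memory and should give way to posterior inversion (R3). The multiplier leak should vanish with the noise (R5). That paper also observes that hard inversion keeps moving on noisy data, and that a larger leak makes more runs converge. We ask about the runs that keep moving: **what estimator does the loop compute when it does not converge?**

**Why fixed points are not enough.** A fixed point must keep every prediction away from zero by a fraction $\theta$ of its label, where $\theta$ depends on the penalty and the leak. Long noisy contexts make this impossible (Section 3). Convergence theory for nonconvex splitting then has no point to converge to. Fannjiang & Zhang (2020) suggest that non-point attractors may nevertheless be useful in noisy phase retrieval. To our knowledge, the objective that such an attractor optimizes has not been identified, and no consistency guarantee is known for one.

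**Three results.** (i) For every full-rank context, a slowly updated memory descends an explicit *staircase loss* and ends near one of its critical points (Theorem 3). (ii) Under Gaussian keys there is a leak, confined to one short interval for all noise levels up to $\nu=1/2$, at which the true task is a strict local minimizer of the population loss. The loop finds it at the parametric rate, with dimension-free constants (Theorems 5 and 6). (iii) Without damping, the staircase still determines the norm of the averaged memory to leading order in the noise (Theorem 7).

**What is borrowed.** For one example with a frozen prediction, the dynamics is the neuron of Nagumo & Sato (1972), or equivalently a leaky sigma–delta modulator (Feely & Chua, 1991). Its staircase is classical. Our results concern $n$ such units coupled through a memory that they themselves update. All proofs are in Appendix A.

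## 2 Setting

**The lifted inner loop.** A context consists of keys $k_i\in\mathbb R^d$ and labels $y_i>0$, $i\le n$. The key matrix $K$ has full column rank. Fix a penalty $\rho>0$, a leak $v\ge0$, a ridge $\mu\ge0$ and a proximal weight $p\ge0$. Starting from $w_0$ and $\lambda_0=0$, iterate

$$a_t=Kw_t-\lambda_t/\rho,\qquad b_t=\operatorname{sign}(a_t),\qquad s_t=\frac{\rho a_t+2\,b_t\odot y}{2+\rho},\tag{1}$$

$$\lambda_{t+1}=\frac{\lambda_t+\rho(s_t-Kw_t)}{1+\rho v},\tag{2}$$

$$w_{t+1}=\big(K^\top K+(\mu+p)I\big)^{-1}\big(K^\top(s_t+\lambda_{t+1}/\rho)+p\,w_t\big).\tag{3}$$

Ties in $b_t\in\{\pm1\}^n$ are broken arbitrarily. This is the hard-inversion loop of Anonymous (2026), with a constant leak and the proximal step of its Algorithm 1. We call $p=0$ the *undamped* loop, and call the memory *slow* when $h=n/p$ is small. Put

$$\theta=\frac{2}{(2+\rho)(1+\rho v)}\in(0,1),\qquad \mu_v=\frac{2+\rho}{2}(1-\theta)\,\mu .$$

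A larger leak means a smaller $\theta$. At $\rho=1$, the leaks $v=0,\frac13,\frac12$ give $\theta=\frac23,\frac12,\frac49$.

**Gaussian bases.** In the statistical results the examples are independent copies of

$$y=|m+\sigma e|,\qquad m=k^\top w^\star,\qquad (k,e)\sim\mathcal N(0,I_{d+1}),\qquad \|w^\star\|=1,\quad 0<\sigma\le1.\tag{4}$$

The base noise ratio is $\nu=\sigma^2/(1+\sigma^2)\in(0,\frac12]$. For a failure probability $\delta\in(0,\frac12)$ we write $D=d+\log(1/\delta)$ and $\varepsilon_n=\sqrt{D/n}$. Along $w^\star$, the amplitude risk $\mathbb E(|k^\top w|-y)^2$ is minimized at $(1+c_\sigma)w^\star$, where $c_\sigma=\frac2\pi(\sigma-\arctan\sigma)$. This inflation is the reason for R3.

## 3 Why fixed points are not enough

Let $H=K(K^\top K+\mu_vI)^{-1}K^\top$.

**Proposition 1 (Margin and halting).** (a) A pair $(b,w)$ comes from a fixed point if and only if

$$w=(K^\top K+\mu_vI)^{-1}K^\top(b\odot y)\qquad\text{and}\qquad b_i\,k_i^\top w\ge\theta y_i\quad\text{for all }i.$$

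(b) A fixed point exists for every label vector if and only if $\theta\le\min_iH_{ii}$.

(c) Under equation 4, if $n\ge C(\theta,\sigma)D$, then with probability at least $1-\delta$ there is no fixed point and no orbit $(w_t,\lambda_t)$ converges.

The ridge equation in (a) is Theorem 6(a) of Anonymous (2026). The margin is the analogue of the penalty-threshold condition of Chen (2021). Since $\sum_iH_{ii}\le d$, part (b) shows that guaranteeing a fixed point takes a leak that grows at least linearly in $n/d$. By (c), no constant leak makes the loop converge on long noisy contexts.

## 4 The staircase loss: a law that holds for every context

For $r\in[0,1)$ define

$$Q(r)=(1-\theta)^2\sum_{j\ge1}\theta^j\big(2\lfloor(j+1)r\rfloor-j\big).\tag{5}$$

Let $U$ be uniform on $[0,1)$ and independent of the data. The *dither* is $Z=Q(U)$, and the *staircase* is $\Phi(x)=\mathbb E\operatorname{sign}(x-Z)$.

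Eliminating the multiplier shows that each example compares a running average of its prediction with a running average of its own past branches (equation 9 below). The next lemma gives the resulting branch frequency when the prediction moves within an interval.

**Lemma 2 (Branch frequencies).** (a) $Z$ is symmetric, has no atoms, and satisfies $|Z|\le\theta$. For each $J\ge1$ its support is covered by $(J+1)^2$ intervals of length $2\theta^{J+1}$.

(b) Let $b_0,b_1,\ldots\in\{\pm1\}$ and $u_t=(1-\theta)\sum_{j=1}^t\theta^jb_{t-j}$. Suppose that $t_0\ge J$, and that $b_t(X_t-u_t)\ge0$ with $X_t\in[x_-,x_+]$ for $t_0\le t<t_0+T$. Then

$$\Phi(x_--2\theta^{J+1})-\frac{2J}T\ \le\ \frac1T\sum_{t=t_0}^{t_0+T-1}b_t\ \le\ \Phi(x_++2\theta^{J+1})+\frac{2J}T .$$

Averaged over time, hard inversion is therefore a soft inversion with target $y\,\Phi(k^\top w/y)$. It has a potential, the *staircase loss*

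$$L_n(w)=\frac1{2n}\sum_{i=1}^n\mathbb E_Z\big(|k_i^\top w-y_iZ|-y_i\big)^2+\frac{\mu_v}{2n}\|w\|^2.\tag{6}$$

**Theorem 3 (What the loop computes).** Fix any context and any $\rho,v,\mu$.

(a) $L_n$ is continuously differentiable. Its critical set $\mathcal C$ is compact and has box dimension zero.

(b) For all $R,\epsilon>0$ there is $p_0$ such that, if $p\ge p_0$, every orbit with $\|w_0\|\le R$ has a point $w^\circ\in\mathcal C$ with $\limsup_t\|w_t-w^\circ\|\le\epsilon$.

(c) Let $w^\circ\in\mathcal C$ have no ratio $k_i^\top w^\circ/y_i$ in the support of $Z$. Then, for small $h$, all orbits started in a fixed neighborhood of $w^\circ$ satisfy $\limsup_t\|w_t-w^\circ\|=O(h^{1/3}\log\frac1h)$.

No genericity is assumed, and the loop need not have a fixed point. Thus the penalty and the leak select the loss being minimized, beyond their effect on the ridge. This is visible even without noise.

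**Corollary 4 (Fractional locking).** Let $y=|Kw^\star|$, $\rho=1$ and $v=\mu=0$. Then $w^\star/3$ attracts slow orbits in the sense of Theorem 3(c).

At this point every example spends two thirds of its time on the correct branch, and least squares returns one third of the answer.

## 5 Bias and consistency: what the leak does on a noisy base

Assume equation 4 and $\mu=0$, and let $L=\mathbb EL_n$. For $S\in[0,1]$ and $|z|<1$ put

$$q_S(z)=(1-z)^2+Sz^2,\qquad A_S(z)=\int_0^zt\,\big(q_S(t)^{-2}+q_S(-t)^{-2}\big)\,dt .$$

The function $A_S$ is even and increases with $|z|$.

**Theorem 5 (The leak that removes the bias).** (a) For every $\theta\in(0,1)$,

$$\nabla L(w^\star)=-B(\theta,\sigma)\,w^\star,\qquad B(\theta,\sigma)=c_\sigma-\frac{2\sigma^3}{\pi}\,\mathbb EA_{\sigma^2}(Z).\tag{7}$$

(b) $B(\cdot,\sigma)$ is strictly decreasing on $(0,\frac12]$ and has exactly one zero $\theta^\star(\sigma)$ there. For every $\sigma\in(0,1]$,

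$$\tfrac49<\theta^\star(\sigma)<\tfrac12 .$$

(c) For $0<\theta\le\theta^\star$, $L$ has exactly one critical point $\alpha_\theta w^\star$ with $\alpha_\theta\ge1$, and $\nabla^2L\succeq I/5$ at that point. The factor $\alpha_\theta$ decreases strictly from $1+c_\sigma$, its limit as $\theta\to0$, to $1$ at $\theta^\star$.

**Theorem 6 (Hard inversion is consistent).** Let $0<\theta\le\theta^\star(\sigma)$. There are $c,C>0$, depending only on $(\rho,v,\sigma)$, such that the following holds when $n\ge CD$ and $h\le c$. With probability at least $1-\delta$, every orbit with $\|w_0-\alpha_\theta w^\star\|\le c$ satisfies

$$\|w_t-\alpha_\theta w^\star\|\le C\Big(e^{-cht}+\sqrt{D/n}+h^{1/3}\log\tfrac1h\Big)\qquad\text{for all }t.$$

In particular, if $\theta=\theta^\star(\sigma)$ and $h\le(D/n)^2$, then $\limsup_t\|w_t-w^\star\|\le C\sqrt{D/n}$.

The bound is on the iterate itself, with no averaging. Its dependence on $n$ and $d$ is that of linear regression with all signs revealed. By Proposition 1(c), it holds in a regime where the loop has no fixed point.

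Without damping, the memory moves as fast as the multipliers. At small noise, however, only a small fraction of the examples switch, and they perturb the memory too little to change their own frequencies much. Put $B_0(\theta)=\frac2\pi\big(\frac13-\mathbb EA_0(Z)\big)$.

**Theorem 7 (The undamped loop).** Let $p=\mu=0$, with any $\rho>0$ and $v\ge0$.

(a) There are $c,C>0$, depending only on $(\rho,v)$, such that the following holds when $\sigma\le c$ and $n\ge\sigma^{-16}D$. With probability at least $1-\delta$, every orbit with $\|w_0-w^\star\|\le c$ has $\limsup_t\|w_t-w^\star\|\le C\sigma^2$, and every limit point $\bar w$ of its running averages satisfies

$$\big|\,\|\bar w\|-1-B_0(\theta)\sigma^3\,\big|\le C\sigma^4\log\tfrac1\sigma .$$

(b) $B_0$ is strictly decreasing on $(0,1)$, with $B_0(0+)=\frac2{3\pi}$. Its only zero lies in $(\frac49,\frac12)$, and $B_0(\frac23)<-\frac2{3\pi}$.

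Fixed-point reasoning predicts the inflation $c_\sigma\sim\frac2{3\pi}\sigma^3$ at every leak. Table 1 shows what the loop does.

**Table 1:** Leading bias in $\|\bar w\|$ for the undamped loop at $\rho=1$ (Theorem 7).

| Leak | $\theta$ | Effect |
|---|---|---|
| $v=0$ | $2/3$ | shrinkage, larger than the predicted inflation |
| $v\le1/3$ | $\ge1/2$ | shrinkage |
| one $v\in(1/3,1/2)$ | zero of $B_0$ | no bias of order $\sigma^3$ |
| $v\ge1/2$ | $\le4/9$ | inflation |
| $v\to\infty$ | $\to0$ | the predicted inflation |

**Consequences for R3 and R5.** Posterior inversion is not necessary for a consistent memory, because the multipliers can supply the softening. The leak that achieves this stays inside $(\frac13,\frac12)$ at $\rho=1$, even as $\nu\to0$. The readout part of R3 is unaffected. So is the argument in R5 that a small leak helps to escape wrong branches, which concerns the search for the basin.

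## 6 Related work

**Nonconvex splitting.** Global convergence results for Douglas–Rachford and ADMM use a smooth term and a restricted step (Li & Pong, 2016; Themelis & Patrinos, 2020). Local results for inconsistent feasibility work near a fixed point (Luke & Martins, 2020). For complex phase retrieval, Fannjiang & Zhang (2020) prove boundedness and classify attracting fixed points. Chen (2021) shows how the relaxation parameter of RAAR prunes its fixed points. Theorems 3, 6 and 7 apply after all fixed points have disappeared.

**Non-convergent iterations.** In convex inconsistent feasibility the shadow sequence converges (Bauschke & Moursi, 2017). The closest nonconvex result is that of Bauschke, Dao & Lindstrom (2019). For a hyperplane and a two-point set they find the branch frequencies, a rationality criterion for cycling, and floor-function formulas. Our problem has $2^n$ branch patterns, a leak and a statistical target. Averaging non-convergent iterates is established practice in diffraction imaging (Thibault et al., 2006).

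**Staircases and averaging.** The constant-input staircase, its series and its thin Cantor set belong to the theory of contracted rotations (Nagumo & Sato, 1972; Feely & Chua, 1991; Bugeaud, 1993; Laurent & Nogueira, 2018). We prove Lemma 2 because we need a finite-window form with moving input. Separation of time scales (Borkar, 1997) and the use of regular values in Lyapunov arguments (Benaïm et al., 2005) are standard. The local $\sqrt{d/n}$ rate for posterior inversion, which is EM, appears in Balakrishnan et al. (2017).

## 7 Scope and conclusion

We treat real measurements and a constant leak. Theorems 3 and 6 need a slow memory. For the undamped loop we prove only the small-noise statement, with a sample requirement that is not optimized. The statistical guarantees are local, and Corollary 4 shows that the staircase loss can have other attractors. Exact cancellation uses $\theta^\star(\sigma)$, which depends on the noise within the stated interval. We report no experiments.

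Within this scope, the motion that persists on noisy contexts is part of the estimator. It replaces the amplitude loss by the staircase loss, and a suitable leak makes that loss unbiased.

## A Proofs

### A.1 Three identities

Write

$$\eta_t=\lambda_t/\rho,\quad z_t=b_t\odot y,\quad \kappa=\tfrac2{2+\rho},\quad \beta=\tfrac1{1+\rho v},\quad \gamma=\tfrac{\kappa}{1-\theta},$$

so that $\theta=\beta\kappa$ and $\mu_v=\mu/\gamma$. Let $M=K^\top K+(\mu+p)I$ and $\Sigma=(K^\top K+\mu_vI)/n$. Equations 1 and 2 give

$$\eta_{t+1}=\beta(s_t-a_t)=\theta(\eta_t+z_t-Kw_t).\tag{8}$$

Unrolling from $\eta_0=0$ gives

$$(1-\theta)a_t=K\omega_t-(1-\theta)\sum_{j=1}^t\theta^jz_{t-j},\qquad \omega_t:=(1-\theta)\sum_{j=0}^t\theta^jw_{t-j}.\tag{9}$$

So example $i$ obeys the rule in Lemma 2(b), with $X_t=k_i^\top\omega_t/y_i$.

Substituting $s_t=Kw_t-\eta_t+\eta_{t+1}/\beta$ in equation 3 gives $M(w_{t+1}-w_t)=K^\top((1+1/\beta)\eta_{t+1}-\eta_t)-\mu w_t$. By equation 8, this is

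$$M(w_{t+1}-w_t)=\gamma(K^\top z_t-n\Sigma w_t)+(1-\gamma)K^\top(\eta_{t+1}-\eta_t).\tag{10}$$

### A.2 A uniform law

Assume equation 4. Let $\xi=m+\sigma e$, and let $\mathbb E_n$ denote the empirical mean. Let $\mathcal H$ be the class of Boolean combinations of at most four half-spaces in the variables $(k,\xi,y)$. Let $\mathcal N$ be a $\frac12$-net of the unit sphere that contains $w^\star$ and has at most $5^d+1$ points.

**Lemma 8.** There is an absolute constant $C$ such that, if $n\ge D$, the following hold with probability at least $1-\delta$:

$$\|\mathbb E_nkk^\top-I\|+\|\mathbb E_nke\|\le C\varepsilon_n,\qquad \mathbb E_ny^2\le C,\qquad \sup_{E\in\mathcal H}|(\mathbb E_n-\mathbb E)F1_E|\le C\varepsilon_n .$$

The last bound holds for $F=1$ and for all $F=(k^\top u)_\pm\,y$ with $u\in\mathcal N$.

*Proof.* The first two bounds follow from the sample covariance bound for the Gaussian vector $(k,e)$ (Vershynin, 2018, Theorem 4.6.1).

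The class $\mathcal H$ has VC dimension $O(d)$. The uniform-entropy maximal inequality therefore bounds the expected supremum by $C\|F\|_2\sqrt{d/n}$ (van der Vaart & Wellner, 1996, Theorems 2.6.4 and 2.14.1). The $i$th Doob martingale difference of $n$ times the supremum is at most $F_i+\mathbb EF$ in absolute value, and $F$ has bounded subexponential norm. By Bernstein's inequality for martingales, this quantity exceeds its mean by more than $C(\sqrt{nD}+D)$ with probability at most $e^{-10D}$. Take a union bound over $F$. ∎

We call this the *good event*.

### A.3 Proposition 1

(a) By equation 8, $\eta$ is fixed exactly when $\eta=\frac\theta{1-\theta}(z-Kw)$. By equation 10, $w$ is then fixed exactly when $n\Sigma w=K^\top z$. In that case $(1-\theta)a=Kw-\theta z$, so $b_ia_i\ge0$ is the stated margin.

(b) Let $z=b\odot y$ maximize $z^\top Hz$ over $b\in\{\pm1\}^n$. Flipping $b_i$ changes the objective by $4H_{ii}y_i^2-4z_i(Hz)_i\le0$. Hence $b_i(Hz)_i\ge H_{ii}y_i$, which gives a fixed point if $\theta\le\min_iH_{ii}$. Conversely, if $\theta>H_{ii}$, take $y_i=1$ and the other labels small. Then $b_i(Hz)_i<\theta$ for every $b$.

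(c) On the good event, any fixed point has $\|w\|\le C$. For such $w$, the event $|k^\top w|\le C$ has probability at least $\frac12$. Given $k$, the event $y>C/\theta$ has probability at least $\Pr(\sigma e>C/\theta)$. So $\Pr(|k^\top w|<\theta y)\ge c(\theta,\sigma)>0$. By Lemma 8, some example violates the margin once $\varepsilon_n$ is small.

If $(w_t,\eta_t)$ converged, equation 8 would make $z_t$ eventually constant, and the limit would be a fixed point. ∎

### A.4 Lemma 2

Put $f_j(r)=2(\lfloor(j+1)r\rfloor-\lfloor jr\rfloor)-1\in\{\pm1\}$. Then $\sum_{l=1}^jf_l=2\lfloor(j+1)r\rfloor-j$, and summation by parts gives

$$Q(r)=(1-\theta)\sum_{j\ge1}\theta^jf_j(r).$$

(a) This formula gives $|Q|\le\theta$. Equation 5 shows that $Q$ is strictly increasing, and that $Q(1-r)=-Q(r)$ for irrational $r$. The signs $f_1,\dots,f_J$ are constant between consecutive fractions of denominator at most $J+1$. The remaining terms total at most $\theta^{J+1}$ in absolute value. This gives the cover.

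(b) Take any $r\in[0,1)$ with $Q(r)+2\theta^{J+1}<x_-$. If there is none, the lower bound is trivial. Let $N_t=\#\{j<t:b_j=1\}$ and $Y_t=N_t-rt$. We claim that, for $t$ in the window,

$$Y_{t+1}\ge\min_{0\le j\le J}Y_{t-j}.$$

Suppose not. Then $Y_{t+1}<Y_t$, so $b_t=-1$ and $N_{t+1}=N_t$. For $1\le j\le J$, the inequality $Y_{t+1}<Y_{t-j}$ now gives $N_t-N_{t-j}\le\lfloor(j+1)r\rfloor$. Equivalently,

$$\sum_{l=1}^jb_{t-l}\le\sum_{l=1}^jf_l(r).$$

Sum by parts against the decreasing weights $\theta^j$, and bound the two tails beyond $J$. This gives $u_t\le Q(r)+2\theta^{J+1}<X_t$, which forces $b_t=1$, a contradiction.

So the minimum of the last $J+1$ values of $Y$ never decreases, and $Y_{t_0+T}\ge Y_{t_0}-J$. The mean of $b_t$ over the window is thus at least $2r-1-2J/T$. The supremum of the admissible $r$ is $\Pr(Z<x_--2\theta^{J+1})$, which proves the lower bound. The upper bound follows by changing all signs. ∎

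**Plateau endpoints.** Let $j\ge2$. At $r=1-1/j$ we have $f_l=-1$ exactly when $j$ divides $l$. In the limit $r\uparrow1-1/(j+1)$ we have $f_l=-1$ exactly when $j+1$ divides $l+1$. Hence

$$Q\Big(1-\frac1j\Big)=\theta-\frac{2(1-\theta)\theta^j}{1-\theta^j},\qquad Q\Big(\big(1-\tfrac1{j+1}\big)^-\Big)=\theta-\frac{2(1-\theta)\theta^j}{1-\theta^{j+1}}.\tag{11}$$

The variable $|Z|$ lies between these two values with probability $2/(j(j+1))$. We call this range *bin $j$*.

### A.5 Averaging

**Lemma 9.** Let $\Lambda\ge1$. Suppose that the spectrum of $K^\top K/n$ lies in $[\Lambda^{-1},\Lambda]$, and that $\|y\|^2/n$, $\mu/n$ and $\|w_0\|$ are at most $\Lambda$. Put

$$T=\lceil h^{-1/3}\rceil,\qquad J=\lceil\log h/\log\theta\rceil,\qquad \tau=\gamma hT.$$

There are $c,C$, depending only on $(\Lambda,\rho,v)$, such that for $h\le c$ we have $\|w_t\|\le C$ and $\|w_{t+1}-w_t\|\le Ch$. Moreover, for each $t\ge J$,

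$$w_{t+T}=w_t-\tau\Big(\Sigma w_t-\tfrac1nK^\top(y\odot\varphi)+\mathrm{err}\Big),\qquad\|\mathrm{err}\|\le Ch^{1/3}\log\tfrac1h,\tag{12}$$

where each $\varphi_i$ lies between the two values $\Phi(k_i^\top w_t/y_i\pm2h^{1/3})$.

*Proof.* We have $nM^{-1}=h(I+O(h))$, so $\|I-\gamma nM^{-1}\Sigma\|\le1-ch$. Put $\hat w_t=w_t-(1-\gamma)M^{-1}K^\top\eta_t$. Equation 10 becomes

$$\hat w_{t+1}=\hat w_t+\gamma M^{-1}(K^\top z_t-n\Sigma w_t).$$

Suppose $\|w_j\|\le R$ for $j\le t$, where $R\ge1$. By equation 8, $\|\eta_j\|\le CR\sqrt n$, and so $\|\hat w_j-w_j\|\le ChR$, for $j\le t+1$. Therefore

$$\|\hat w_{j+1}\|\le(1-ch)\|\hat w_j\|+Ch(1+hR)\qquad(j\le t).$$

It follows that $\|w_{t+1}\|\le C_1(1+hR)$, with $C_1\ge\Lambda$ independent of $R$ and $t$. Choosing $R=2C_1$ and $h\le1/R$ closes the induction. Equation 10 then bounds the increments by $Ch$.

Let $\bar b$ be the mean of $b_j$ over $t\le j<t+T$. Sum equation 10 over this window. The $\eta$ terms telescope, and we obtain equation 12 with $\bar b$ in place of $\varphi$ and an error $O(hT+1/T)$.

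It remains to replace $\bar b$. For $j\ge J$ we have $\|\omega_j-w_j\|\le Ch$, and hence $\|\omega_{j+1}-\omega_j\|\le Ch$. Define

$$g_i=|k_i^\top(\omega_t-w_t)|+\sum_{j=t}^{t+T-1}|k_i^\top(\omega_{j+1}-\omega_j)|.$$

Then $\|g\|\le C\sqrt n\,hT$, and $|k_i^\top(\omega_j-w_t)|\le g_i$ throughout the window. Let $\varphi_i$ be the point of the required interval nearest to $\bar b_i$.

If $g_i\le h^{1/3}y_i$, Lemma 2(b) gives $|\bar b_i-\varphi_i|\le2J/T$, because $2\theta^{J+1}\le h^{1/3}$. Otherwise $y_i|\bar b_i-\varphi_i|\le2y_i\le2h^{-1/3}g_i$. Together,

$$\|y\odot(\bar b-\varphi)\|\le C\sqrt n\,\big(J/T+h^{2/3}T\big).$$

Multiplying by $\|K\|/n$ finishes the proof. ∎

### A.6 Theorem 3 and Corollary 4

(a) Since $\mathbb EZ=0$ and $Z$ has no atoms,

$$\nabla L_n(w)=\Sigma w-\frac1n\sum_ik_iy_i\,\Phi(x_i),\qquad x_i=k_i^\top w/y_i .$$

The gradient is continuous and its norm tends to infinity with $\|w\|$, so $\mathcal C$ is compact.

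By Lemma 2(a), the line splits into at most $2(J+1)^2+1$ intervals. On each one, either $\Phi$ is constant or the length is at most $2\theta^{J+1}$. Suppose two critical points $w,w'$ have $x_i,x_i'$ in the same interval for every $i$. Subtracting their equations gives

$$(w-w')^\top\Sigma(w-w')=\frac1n\sum_iy_i^2(x_i-x_i')\big(\Phi(x_i)-\Phi(x_i')\big)\le\frac{4\theta^{J+1}\|y\|^2}{n}.$$

So $\mathcal C$ is covered by $(2(J+1)^2+1)^n$ sets of diameter $O(\theta^{J/2})$, and has box dimension zero. As $L_n$ is locally Lipschitz, the set of critical values has measure zero.

(b) Put $W_l=w_{J+lT}$. By Lemma 9 and the uniform continuity of $\Phi$,

$$W_{l+1}=W_l-\tau\big(\nabla L_n(W_l)+o(1)\big)$$

as $h\to0$, uniformly in $l$ and the orbit. Also $\tau\to0$. Hence, for each $g>0$ and all small $h$, the condition $\|\nabla L_n(W_l)\|\ge g$ implies

$$L_n(W_l)-L_n(W_{l+1})\ge\tfrac g2\|W_{l+1}-W_l\|\ge\tfrac14\tau g^2.\tag{13}$$

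Let $\mathcal C^r$ be the open $r$-neighborhood of $\mathcal C$. By (a), $\mathcal C$ is covered by $o(1/r)$ balls of radius $r$. We may therefore fix $r$ so that every component of $\mathcal C^{4r}$ has diameter below $\epsilon/2$. Let $g>0$ be a lower bound for $\|\nabla L_n\|$ outside $\mathcal C^r$.

Choose finitely many regular values of $L_n$, with gaps below $gr/4$, that span its range on the ball containing the orbits. Near these levels the gradient is bounded below. By equation 13 with that lower bound, $L_n(W_l)$ cannot cross any of them upward when $h$ is small. So $L_n(W_l)$ eventually stays in an interval of length $gr/4$.

By equation 13, $W_l$ visits $\mathcal C^r$ infinitely often. Take $h$ small enough that every step is shorter than $r$. After a late visit, leaving $\mathcal C^{3r}$ would take consecutive steps of total length at least $r$, all starting outside $\mathcal C^r$. They would lower $L_n$ by $gr/2$, which is impossible.

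Thus $W_l$ eventually stays in $\mathcal C^{3r}$, and hence in one component of $\mathcal C^{4r}$. Take $w^\circ\in\mathcal C$ in that component. The intermediate iterates lie within $ChT\le\epsilon/2$ of the $W_l$.

(c) On a fixed ball around $w^\circ$, for small $h$, equation 12 forces $\varphi_i=\Phi(k_i^\top w^\circ/y_i)$. So

$$W_{l+1}-w^\circ=(I-\tau\Sigma)(W_l-w^\circ)-\tau\,\mathrm{err}.$$

This contraction preserves the ball and gives the bound. The first $J$ steps move $w$ by only $O(hJ)$. ∎

**Corollary 4.** At $\theta=\frac23$, equation 11 gives $Q((2/3)^-)=\frac{14}{57}$ and $Q(2/3)=\frac{22}{57}$. So $\Phi=\frac13$ on an open interval containing $\frac13$. At $w^\star/3$ all ratios equal $\pm\frac13$, and $y_i\Phi(x_i)=k_i^\top w^\star/3$. The point is critical and satisfies the hypothesis of (c). ∎

### A.7 Theorem 5

**Step 1: the population loss.** Let centered jointly Gaussian variables $X,Y$ have covariance $\chi$ and covariance determinant $\Delta^2>0$. Then (Nabeya, 1951)

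$$\mathbb E|XY|=\tfrac2\pi\big(\Delta+\chi\arctan(\chi/\Delta)\big).$$

Because $Z$ is symmetric, $\mathbb E\,y|k^\top w-yZ|=\mathbb E|\xi(k^\top w-Z\xi)|$. Write $V=1+\sigma^2$ and $w=\alpha w^\star+w_\perp$, with $\alpha>0$ and $w_\perp\perp w^\star$. Up to a constant,

$$L(w)=\frac{\|w\|^2}2-\frac2\pi\,\mathbb E\Big[\Delta+\chi\arctan\frac\chi\Delta\Big],\qquad\chi=\alpha-VZ,\quad\Delta^2=\sigma^2\alpha^2+V\|w_\perp\|^2.\tag{14}$$

At $w_\perp=0$, put $z=Z/\alpha$ and $q=q_{\sigma^2}$, so that $\Delta^2+\chi^2=\alpha^2Vq(z)$. Differentiating gives $\nabla L(\alpha w^\star)=(\alpha-G(\alpha))w^\star$, where

$$G(\alpha)=\frac2\pi\,\mathbb E\Big[\frac{\sigma(1-z)}{q(z)}+\arctan\frac{1-Vz}\sigma\Big].$$

The bracket equals $\frac\pi2(1+c_\sigma)$ at $z=0$, and its derivative in $z$ is $-2\sigma^3z/q(z)^2$. Averaging over $\pm z$ gives

$$G(\alpha)=1+c_\sigma-\frac{2\sigma^3}\pi\,\mathbb EA_{\sigma^2}(Z/\alpha).\tag{15}$$

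Setting $\alpha=1$ proves (a).

**Step 2: the dither grows in convex order.** We show that $\mathbb EA(Z)$ is strictly increasing in $\theta$ for every strictly convex $C^1$ function $A$.

Let $\psi(x)=\{x\}(1-\{x\})$, where braces denote the fractional part, and let $\pi_j=\psi(jr)/j$. Since $\psi'=1-2\{x\}$ almost everywhere, termwise integration of equation 5 gives

$$\int_r^1Q=r(1-r)-(1-\theta)^2\sum_{j\ge1}\theta^{j-1}\pi_j .$$

Differentiate in $\theta$ and sum by parts:

$$\Gamma(r):=\int_r^1\partial_\theta Q=(1-\theta)^2\sum_{N\ge1}\theta^{N-1}\Big(2\sum_{j\le N}\pi_j-N\pi_{N+1}\Big).$$

The function $\psi$ is subadditive, since it is an increasing concave function of the distance to $\mathbb Z$ and vanishes at distance zero. Summing $\psi((N+1)r)\le\psi(jr)+\psi((N+1-j)r)$ over $j\le N$ yields

$$N\pi_{N+1}\le\frac2{N+1}\sum_{j\le N}\psi(jr)<2\sum_{j\le N}\pi_j\qquad(0<r<1).$$

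So $\Gamma>0$ on $(0,1)$, and $\Gamma(0)=\Gamma(1)=0$. Since $A'\circ Q$ is strictly increasing,

$$\partial_\theta\,\mathbb EA(Z)=\int_0^1A'(Q)\,\partial_\theta Q\,dr=\int\Gamma\,d(A'\circ Q)>0.$$

**Step 3: $A_S$ is strictly convex on $[-\frac12,\frac12]$.** We have $A_S''(z)=\phi(z)+\phi(-z)$, where

$$\phi(z)=\frac{1+2z-3(1+S)z^2}{q_S(z)^3}.$$

For $0\le z\le\frac12$ the numerator is at least $\frac12$ and $q_S(z)\le1$, so $\phi(z)\ge\frac12$. For $0\le z\le\frac14$ we have $\phi(-z)\ge0$. For $\frac14\le z\le\frac12$ we have $\phi(-z)\ge-\frac32(\frac45)^6>-\frac12$. With Step 2, this shows that $B$ is strictly decreasing on $(0,\frac12]$.

**Step 4: locating the zero.** With $S=\sigma^2$,

$$B=\frac{2\sigma^3}\pi\big(a(S)-\mathbb EA_S(Z)\big),\qquad a(S)=\int_0^1\frac{t^2\,dt}{1+St^2}.$$

Jensen's inequality gives $a(S)\ge5/(15+9S)$. The tangent of this lower bound at $S=\frac59$, and the chord of the convex function $a$, give

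$$\tfrac5{16}(1-S)+\tfrac15S\ \le\ a(S)\ \le\ \tfrac13(1-S)+\big(1-\tfrac\pi4\big)S.$$

The function $A_S(z)$ is also convex in $S$. With $\tilde A=A_1-\partial_SA_S|_{S=1}$, its tangent and chord give

$$(1-S)\tilde A+SA_1\ \le\ A_S\ \le\ (1-S)A_0+SA_1 .$$

Writing $x=2z^2$, direct integration gives

$$A_0=\frac{3z^2+6z^4-z^6}{3(1-z^2)^3},\qquad A_1=\frac{x^2}{1+x^2}+\frac{\arctan x}2,\qquad \tilde A=\frac{5\arctan x}4+\frac{9x^4+x^3+5x^2-3x}{4(1+x^2)^2}.$$

All three are increasing and convex on $[0,\frac12]$. For $\tilde A$ this holds because

$$\tilde A'=A_1'+2\big(z/q_1(z)\big)^3+2\big(z/q_1(-z)\big)^3,$$

and $z/q_1(\pm z)$ increases on that interval.

At $\theta=\frac49$, bound $|Z|$ from above by equation 11 on bins 2, 3 and 4, and by $\theta$ on the rest. At $\theta=\frac12$, bound it from below by equation 11 on bins 2, 3 and 4, and apply Jensen's inequality on the rest. The conditional mean of $|Z|$ there is at least

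$$\frac12-\frac52\sum_{j\ge5}\frac2{j(j+1)(2^j-1)}\ \ge\ \frac12-\frac52\Big(\frac1{465}+\frac1{1323}+\frac1{28}\cdot\frac2{127}\Big)>0.491 .$$

**Table 2:** Bounds from the closed forms, rounded in the safe direction.

| | bin 2 | bin 3 | bin 4 | bins $\ge5$ | weighted sum |
|---|---|---|---|---|---|
| probability | 1/3 | 1/6 | 1/10 | 2/5 | |
| $\theta=4/9$: argument | .204 | .343 | .401 | 4/9 | |
| $A_0\le$ | .052 | .211 | .358 | .529 | $<.301<5/16$ |
| $A_1\le$ | .049 | .169 | .250 | .324 | $<.1992<1/5$ |
| $\theta=1/2$: argument | 1/6 | 5/14 | 13/30 | .491 | |
| $\tilde A\ge$ | .031 | .227 | .412 | .613 | $>.334>1/3$ |
| $A_1\ge$ | .030 | .185 | .303 | .413 | $>.236>1-\pi/4$ |

Hence, for all $S\in[0,1]$, the difference $a(S)-\mathbb EA_S(Z)$ is positive at $\theta=\frac49$ and negative at $\theta=\frac12$. Continuity in $\theta$ proves (b).

**Step 5: curvature.** Let $\alpha\ge1$ and $\theta\le\frac12$, so that $|z|\le\frac12$. By equation 14, the Hessian at $\alpha w^\star$ has the eigenvalues

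$$1-G'(\alpha)=1-\frac4{\pi\alpha}\mathbb E\frac{\sigma^3z^2}{q(z)^2}\quad\text{along }w^\star,\qquad1-\frac2{\pi\alpha}\mathbb E\frac\sigma{q(z)}\quad\text{on its complement}.$$

Since $(1-z)^2\ge z^2$ and $\sigma\le1$, we have $\sigma/q(z)\le1/q_1(z)$. The function $z^2/q_1(z)^2$ is at most $1$ on $[0,\frac12]$ and at most $\frac1{25}$ on $[-\frac12,0]$. By symmetry of $Z$, $G'\le\frac4\pi\cdot\frac{13}{25}<\frac23$.

The even part of $1/q_1$ is $(1+x)/(1+x^2)\le(1+\sqrt2)/2$. So the transverse eigenvalue is at least $1-(1+\sqrt2)/\pi>\frac15$.

Finally, $\alpha-G(\alpha)$ has slope above $\frac13$ on $[1,\infty)$. At $\alpha=1$ it equals $-B$, which is nonpositive for $\theta\le\theta^\star$. This gives the unique root $\alpha_\theta$. Its monotonicity and limits follow from equation 15 and Steps 2 and 3. ∎

### A.8 Theorem 6

By equation 14, $L$ is a smooth function of $(\alpha,\|w_\perp\|^2)$ that does not depend on $d$. It is also $\|w\|^2/2$ minus a convex function. So $I/10\preceq\nabla^2L\preceq I$ on a ball $\mathcal B$ around $w^\circ=\alpha_\theta w^\star$, of radius at most $\frac12$ and independent of $d$.

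Work on the good event, where Lemma 9 applies with an absolute $\Lambda$. Put $\epsilon=2h^{1/3}$. Let $w\in\mathcal B$, and let $\varphi$ be as in equation 12. For $u\in\mathcal N$,

$$\mathbb E_n[(k^\top u)y\varphi]\le\mathbb E_n\Big[(k^\top u)_+\,y\,\Phi\big(\tfrac{k^\top w}y+\epsilon\big)-(k^\top u)_-\,y\,\Phi\big(\tfrac{k^\top w}y-\epsilon\big)\Big].$$

Each $\Phi$ here is an average over $Z$ of functions $2\cdot1_E-1$, with $E$ a half-space in $(k,y)$. By Lemma 8, replacing $\mathbb E_n$ by $\mathbb E$ costs $C\varepsilon_n$, uniformly in $w$. Removing $\epsilon$ then costs at most

$$2\,\mathbb E\big[|k^\top u|\,y\,1\{|k^\top w-Zy|\le\epsilon y\}\big]\le C\epsilon .$$

To see the last bound, condition on $(\xi,Z)$. The variable $k^\top w$ then has variance $\Delta^2/V\ge\sigma^2/8$. The event confines its standardized residual $g$ to an interval of length $C\epsilon y$, and $\mathbb E[|k^\top u|\mid\xi,g]\le1+y+|g|$.

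Taking the maximum over the net turns equation 12 into

$$W_{l+1}=W_l-\tau\big(\nabla L(W_l)+\mathrm{err}'\big),\qquad\|\mathrm{err}'\|\le\mathcal E:=C\big(\varepsilon_n+h^{1/3}\log\tfrac1h\big),$$

whenever $W_l=w_{J+lT}\in\mathcal B$. Therefore

$$\|W_{l+1}-w^\circ\|\le(1-\tau/10)\|W_l-w^\circ\|+\tau\mathcal E.$$

For small $c$ and large $n/D$, the point $W_0$ lies in $\mathcal B$ and $10\mathcal E$ is below its radius. The sequence then stays in $\mathcal B$, and $\|W_l-w^\circ\|\le e^{-\tau l/10}+10\mathcal E$. The first $J$ iterates and the iterates inside a block add $O(hJ+hT)$. For the last claim, use $h^{1/3}\log\frac1h\le Ch^{1/4}$. ∎

### A.9 Theorem 7

Work on the good event. Here $\varepsilon_n\le\sigma^8$, and constants depend only on $(\rho,v)$.

**Step 1: confinement.** Let $K^\dagger=(K^\top K)^{-1}K^\top$ and $\zeta_t=K^\dagger z_t$. Equations 1, 3 and 9 give

$$K^\dagger a_{t+1}=(1-\kappa)K^\dagger a_t+\kappa\zeta_t,\qquad\omega_t=(1-\theta)\Big(K^\dagger a_t+\sum_{j=1}^t\theta^j\zeta_{t-j}\Big),$$

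with $K^\dagger a_0=w_0$. So $\hat\omega_t=\omega_t/(1-\theta^{t+1})$ is a convex combination of $w_0,\zeta_0,\dots,\zeta_{t-1}$. The weight of each fixed term tends to zero.

Put $r_t=\|\hat\omega_t-w^\star\|$ and suppose $r_t+\sigma\le(1-\theta)/2$. By equation 9, an example whose branch at time $t$ differs from $\operatorname{sign}\xi$ lies in

$$E=\{\operatorname{sign}(\xi)\,k^\top\hat\omega_t\le\theta y\}\in\mathcal H.$$

We bound the population mass of $E$, treating $\hat\omega_t$ as a fixed vector. On $E$ we have $(1-\theta)y\le|\xi-k^\top\hat\omega_t|$. Write $\xi-k^\top\hat\omega_t=c_1\xi+c_2g$, where $g$ is standard normal and independent of $\xi$, and $|c_1|,|c_2|\le r_t+\sigma$. Then $y\le C(r_t+\sigma)|g|$ on $E$. Since $\xi$ has a Gaussian density and $\mathbb E[|k^\top u|\mid\xi,g]\le1+y+|g|$,

$$\mathbb E\big[|k^\top u|\,y\,1_E\big]\le C(r_t+\sigma)^2 .$$

Now $\zeta_t-w^\star=K^\dagger(z_t-\xi)+\sigma K^\dagger e$, where $\xi$ and $e$ denote the sample vectors. Lemma 8 is uniform in $E$, so it gives

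$$\|\zeta_t-w^\star\|\le C_2(r_t^2+\sigma^2).$$

Take $c\le\min\{1/(2C_2),(1-\theta)/4\}$. By induction, $r_t\le c$ for all $t$. Then $r=\limsup r_t$ satisfies $r\le r/2+C_2\sigma^2$. Since $w_t=(\omega_t-\theta\omega_{t-1})/(1-\theta)$, both $\omega_t$ and $w_t$ are eventually within $C\sigma^2$ of $w^\star$.

**Step 2: frequencies.** Put $T=\lceil\sigma^{-4}\rceil$, $J=\lceil4\log\sigma/\log\theta\rceil$ and $\ell=\sigma^2\log\frac1\sigma$. Take a late window of length $T$, with branch means $\bar b_i$. Call example $i$ *bad* if $|k_i^\top(\omega_t-w^\star)|>\ell$ at some time in the window.

For one time, this event has population probability at most $2e^{-c\log^2(1/\sigma)}\le C\sigma^{16}$. By Cauchy–Schwarz and Lemma 8,

$$\mathbb E_n\big[|m|\,y\,1_{\rm bad}\big]\le CT(\sigma^8+\varepsilon_n)\le C\sigma^4 .$$

For every other example, Lemma 2(b) gives

$$|\bar b_i-\Phi(m_i/y_i)|\le2J/T+2\Pr\nolimits_Z\big(|m_i-Zy_i|\le\ell+2\sigma^4y_i\big).$$

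On the event in this display, $|m|\le\frac{1+\theta}2y+\ell$ and $y\le|m|+\sigma|e|$. So $|m|$ and $y$ are both at most $C\sigma(1+|e|)$.

Given $(e,Z)$, the map $m\mapsto m-Z|m+\sigma e|$ has slope at least $1-\theta$. The event therefore has conditional probability at most $C(\ell+\sigma^5(1+|e|))$. Its population mass, weighted by $|m|y$, is $O(\sigma^2\ell)$. Applying Lemma 8 for each value of $Z$, we obtain for every late window

$$\mathbb E_n[m\,y\,\bar b]=\mathbb E\big[m\,y\,\Phi(m/y)\big]+O\big(\sigma^4\log\tfrac1\sigma\big)=1+B(\theta,\sigma)+O\big(\sigma^4\log\tfrac1\sigma\big).\tag{16}$$

**Step 3: the averaged memory.** Pass to a subsequence along which the running averages of $w_t$ and $b_t$ converge, to $\bar w$ and $\bar b$. Splitting time into windows shows that equation 16 holds for this $\bar b$.

The sequences $w_t$ and $\eta_t$ are bounded, so averaging equation 10 gives $K^\top K\bar w=K^\top(y\odot\bar b)$. Hence

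$$\bar w^\top w^\star=1+B(\theta,\sigma)+O\big(\sigma^4\log\tfrac1\sigma\big).$$

By Step 1, $\|\bar w\|=\bar w^\top w^\star+O(\sigma^4)$. By equation 7, $B=B_0\sigma^3+O(\sigma^5)$. This proves (a).

**Step 4: the coefficient.** The power series of $A_0$ is even with nonnegative coefficients, so $A_0$ is strictly convex on $(-1,1)$. Step 2 of A.7 shows that $B_0$ is strictly decreasing, and $|Z|\le\theta$ gives its limit at zero. Step 4 of A.7, with $S=0$, locates its zero.

At $\theta=\frac23$, equation 11 gives $|Z|>0.5$ on bin 4 and $|Z|>0.56$ on bins $j\ge5$. Thus

$$\mathbb EA_0(Z)\ge\tfrac1{10}(0.87)+\tfrac25(1.54)>\tfrac23,$$

and $B_0(\frac23)<-\frac2{3\pi}$. ∎
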